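\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\C}{\mathbb C}
\DeclareMathOperator{\tr}{tr}

\title{An Elementary Proof of the Effective-Rank Bernstein Inequality
for Self-Adjoint Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Minsker's matrix Bernstein inequality,
in which the effective rank of the variance takes the place of the dimension.
Earlier proofs rest on Lieb's concavity theorem. Ours uses only the spectral
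theorem and one-variable calculus: it needs neither Lieb's theorem, nor the
Golden--Thompson inequality, nor the matrix logarithm. It yields the exact
Bernstein exponent, at every deviation level, with the prefactor $2$ of
Martinez-Taboada and Ramdas in place of the original $14$. The martingale and
Hilbert space versions follow from the same lemma.

\medskip\noindent
\textbf{Keywords:} Bernstein's inequality, random matrix, effective rank,
Klein's inequality.
\end{abstract}

\section{Introduction}

Error bounds in covariance estimation, matrix recovery and randomized linear
algebra often come down to controlling the operator norm of a sum
$S=\sum_{i=1}^n X_i$ of independent, centered, self-adjoint random matrices.
When $\|X_i\|\le U$, the standard tool is the matrix Bernstein inequality.

Ahlswede and Winter \cite{AW} brought the Laplace transform method to this
setting by means of the Golden--Thompson inequality. Oliveira \cite{Oli} and
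Tropp \cite{Tro11,Tro12} obtained bounds in terms of the natural variance
parameter $\sigma^2\ge\|V\|$, where $V=\sum_i\E X_i^2$. Tropp's argument, which
relies on Lieb's concavity theorem \cite{Lie}, also recovers the constants of
the scalar inequality. Following work of Hsu, Kakade and Zhang \cite{HKZ},
Minsker \cite[Theorem 3.1]{Min} replaced the dimension in Tropp's bound by the
effective rank $r(V)=\tr V/\|V\|$. He proved that
\begin{equation}\label{eq:minsker}
\PP(\|S\|>t)\le 14\,r(V)\exp\left(-\frac{t^2/2}{\sigma^2+Ut/3}\right)
\quad\text{for } t\ge\tfrac16\left(U+\sqrt{U^2+36\sigma^2}\right).
\end{equation}

A proof of \eqref{eq:minsker} has two parts: an estimate for the trace moment
generating function of $S$, and the passage from that estimate to a tail bound.
The second part was streamlined by Tropp \cite[Chapter 7]{Tro15}, and then by
Martinez-Taboada and Ramdas \cite{MR}, whose proof is the simplest we know of.
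They lowered $14$ to $2$ and removed the restriction on $t$. The difficulty lies
in the first part, which is the same in all three works. It combines Lieb's
theorem, whose proof occupies Chapter 8 of \cite{Tro15}, with the operator
monotonicity of the logarithm and the monotonicity of the trace exponential.
The recent survey \cite{Tro26} takes this route as well. One can use Lieb's
three-matrix extension of the Golden--Thompson inequality instead
\cite[Section 3]{JOWZ}, but that is a result of comparable depth. The more
elementary arguments in \cite{Oli,MJCFT} lose constants in the exponent, so
they do not give \eqref{eq:minsker}.

The purpose of this note is to make the first part elementary. We bound
$\tr e^{H+X}$ from above by the trace of $e^H$ times a quadratic polynomial in
$X$. After averaging, the variance term is put back into the exponent by the
tangent-line inequality $\tr[e^H(I+K)]\le\tr e^{H+K}$. Both steps are special
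cases of one trace inequality, which is proved by checking a discriminant.
To our knowledge this argument is new. The resulting tail bound for independent
sums is not, and for the second part we follow \cite{Min,Tro15,MR}. No result
from these papers is assumed.

Section \ref{sec:prelim} fixes notation and proves the trace inequality.
Section \ref{sec:main} derives \eqref{eq:minsker} and its extensions, and
Section \ref{sec:example} treats random vectors as an example.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and notation}

We write $\|\cdot\|$ for the operator norm and $I$ for the identity matrix.
The relation $A\preceq B$ means that $B-A$ is nonnegative definite. It implies
$\tr(PA)\le\tr(PB)$ for every $P\succeq0$, as one sees by computing the traces
in an eigenbasis of $P$. A real function is applied to a self-adjoint matrix by
applying it to the eigenvalues, which we denote by
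$\lambda_1\ge\lambda_2\ge\cdots$. The effective rank of a nonzero $A\succeq0$
is $r(A)=\tr A/\|A\|\ge1$.

Given random matrices $X_1,\dots,X_n$, we set $S_k=X_1+\dots+X_k$ and
$\E_k=\E[\,\cdot\mid X_1,\dots,X_k]$, with $S_0=0$ and $\E_0=\E$.
The constants $U$ and $\sigma$ are always positive, and
\[
\beta(t):=\frac{t^2/2}{\sigma^2+Ut/3}.
\]

\subsection{Tools from linear algebra}

We start from a classical numerical inequality, familiar from proofs of
Pinsker's inequality and from the comparison of Bennett's bound with
Bernstein's.

\begin{fact}\label{fact:scalar}
For all real $a$ and $b$,
\[
(e^b-e^a)^2\le 4\left(\frac{e^a}{6}+\frac{e^b}{3}\right)
\left(e^b-e^a(1+b-a)\right).
\]
\end{fact}

\begin{proof}
With $x=e^{a-b}$, the claim reads
$f(x):=x\log x-x+1-\frac{3(x-1)^2}{2(x+2)}\ge0$.
We have $f(1)=f'(1)=0$. Moreover $f''(x)=1/x-27/(x+2)^3\ge0$ for $x>0$, by the
arithmetic--geometric mean inequality for the numbers $x,1,1$.
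\end{proof}

The next lemma contains all the matrix analysis that we need.

\begin{lemma}\label{lem:trace}
For all self-adjoint $A,B,Y\in\C^{d\times d}$,
\begin{equation}\label{eq:trace}
\tr\left[e^A\left(I+B-A+Y-\tfrac16Y^2\right)\right]
\le\tr\left[e^B\left(I+Y+\tfrac13Y^2\right)\right].
\end{equation}
In particular, for all self-adjoint $H,K,Y$,
\begin{align}
\tr e^{H+Y-Y^2/6}&\le\tr\left[e^H\left(I+Y+\tfrac13Y^2\right)\right],
\label{eq:out}\\
\tr\left[e^H(I+K)\right]&\le\tr e^{H+K}.\label{eq:in}
\end{align}
\end{lemma}

\begin{proof}
Choose orthonormal bases with $Au_i=a_iu_i$ and $Bv_j=b_jv_j$, and put
$c_{ij}=u_i^*v_j$ and $y_{ij}=u_i^*Yv_j$. Since
$\sum_iu_iu_i^*=\sum_jv_jv_j^*=I$, we have
$\tr[f(A)g(B)]=\sum_{i,j}f(a_i)g(b_j)|c_{ij}|^2$ for any functions $f,g$, and
\[
\tr[e^AY]=\sum_{i,j}e^{a_i}\,\overline{c_{ij}}\,y_{ij},
\qquad
\tr[e^AY^2]=\sum_{i,j}e^{a_i}|y_{ij}|^2 .
\]
The last two identities also hold with $e^B,e^{b_j}$ in place of $e^A,e^{a_i}$.
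All these traces are real. Hence the right side of \eqref{eq:trace} minus the
left side equals
\[
\sum_{i,j}\left[
\left(e^{b_j}-e^{a_i}(1+b_j-a_i)\right)|c_{ij}|^2
+\left(e^{b_j}-e^{a_i}\right)\operatorname{Re}(\overline{c_{ij}}\,y_{ij})
+\left(\frac{e^{a_i}}{6}+\frac{e^{b_j}}{3}\right)|y_{ij}|^2\right].
\]
Each summand is a quadratic form in $(c_{ij},y_{ij})$ whose last coefficient is
positive and whose discriminant is nonpositive by Fact \ref{fact:scalar}.
So each summand is nonnegative, which proves \eqref{eq:trace}.

For \eqref{eq:out}, take $A=H+Y-Y^2/6$ and $B=H$.
For \eqref{eq:in}, take $A=H$, $B=H+K$ and $Y=0$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:in} is Klein's inequality, and expansion in two eigenbases
is a standard way to prove it; see \cite{Car} for background. For $d=1$,
\eqref{eq:out} is an inequality of Delyon \cite{Del}, which was applied to
matrices through Lieb's theorem in \cite{HRMS}. Close relatives of
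\eqref{eq:trace} are the mean value trace inequalities of \cite{MJCFT,PMT} and
the lower bounds on quantum relative entropy in \cite{Sal,Sch}. The bounds in
\cite[Section 5]{Sch} also start from Fact \ref{fact:scalar}.
\end{remark}

\section{Main results}\label{sec:main}

We treat independent self-adjoint matrices first. Rectangular matrices,
martingales and operators come afterwards.

\begin{theorem}\label{th:main}
Let $X_1,\dots,X_n\in\C^{d\times d}$ be independent self-adjoint random
matrices with $\E X_i=0$ and $\|X_i\|\le U$ almost surely. Suppose that
$V=\sum_{i=1}^n\E X_i^2$ satisfies $\|V\|\le\sigma^2$ and
$\tr V\le\rho\,\sigma^2$, where $\rho\ge1$. Then, for every $t>0$,
\[
\PP(\|S_n\|>t)\le2\rho\,\exp\left(-\frac{t^2/2}{\sigma^2+Ut/3}\right).
\]
\end{theorem}

\begin{remark}
If $V\ne0$, the choice $\rho=r(V)$ is admissible for every $\sigma^2\ge\|V\|$,
because $\tr V=r(V)\|V\|$. Thus Theorem \ref{th:main} contains
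\eqref{eq:minsker}. If $V=0$, then $S_n=0$ almost surely.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:main}]
Set
\begin{equation}\label{eq:param}
\theta=\frac{t}{\sigma^2+Ut/3},\qquad s=\theta\left(1-\frac{\theta U}{6}\right).
\end{equation}
Then $0<\theta U<3$, $s>0$, and
\begin{equation}\label{eq:exponent}
st-\frac{\theta^2\sigma^2}{2}
=\theta t-\frac{\theta^2}{2}\left(\sigma^2+\frac{Ut}{3}\right)=\beta(t).
\end{equation}
The following lemma exchanges one summand for its variance.

\begin{lemma}\label{lem:step}
Let $H$ be a fixed self-adjoint matrix, and let $X$ be a random self-adjoint
matrix with $\E X=0$ and $\|X\|\le U$ almost surely. With $\theta,s$ as in
\eqref{eq:param},
\[
\E\tr e^{H+sX}\le\tr\exp\left(H+\tfrac{\theta^2}{2}\E X^2\right).
\]
\end{lemma}

\begin{proof}
Since $\theta U<3$, the function $q(y)=y-y^2/6$ is an increasing bijection from
$(-\infty,\theta U]$ onto $(-\infty,sU]$. We may therefore define
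$Y=q^{-1}(sX)$, so that $Y-Y^2/6=sX$. If $x$ is an eigenvalue of $X$, the
corresponding eigenvalue $y\le\theta U$ of $Y$ satisfies
\[
|y|=\frac{s|x|}{1-y/6}\le\frac{s|x|}{1-\theta U/6}=\theta|x|.
\]
Hence $Y+\frac13Y^2=sX+\frac12Y^2\preceq sX+\frac{\theta^2}{2}X^2$.
Now use \eqref{eq:out}, then $\E X=0$, then \eqref{eq:in}:
\begin{align*}
\E\tr e^{H+sX}
&\le\E\tr\left[e^H\left(I+sX+\tfrac{\theta^2}{2}X^2\right)\right]\\
&=\tr\left[e^H\left(I+\tfrac{\theta^2}{2}\E X^2\right)\right]
\le\tr\exp\left(H+\tfrac{\theta^2}{2}\E X^2\right).\qedhere
\end{align*}
\end{proof}

For $k=n,\dots,1$, apply the lemma to $X_k$, conditionally on
$X_1,\dots,X_{k-1}$, with $H=sS_{k-1}+\frac{\theta^2}{2}\sum_{i>k}\E X_i^2$.
Doing the same for the matrices $-X_k$, we obtain
\[
\E\tr e^{\pm sS_n}\le\tr e^{\theta^2V/2}.
\]
The function $\cosh x-1$ is even and nonnegative. Also, by convexity,
$e^{\theta^2v/2}-1\le(v/\sigma^2)(e^{\theta^2\sigma^2/2}-1)$ for
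$0\le v\le\sigma^2$. Therefore
\[
\E\cosh(s\|S_n\|)-1\le\E\tr\left(\cosh(sS_n)-I\right)
\le\tr\left(e^{\theta^2V/2}-I\right)
\le\rho\left(e^{\theta^2\sigma^2/2}-1\right).
\]
As $\rho\ge1$ and $e^x\le2\cosh x$, it follows that
\begin{equation}\label{eq:mgf}
\E e^{s\|S_n\|}\le2\rho\,e^{\theta^2\sigma^2/2}.
\end{equation}
Markov's inequality and \eqref{eq:exponent} give
$\PP(\|S_n\|>t)\le2\rho\,e^{-\beta(t)}$.
\end{proof}

This completes the proof of \eqref{eq:minsker}. The rest of the paper recovers
the companion results of \cite{Min}, beginning with rectangular matrices.

\begin{corollary}\label{cor:rect}
Let $X_1,\dots,X_n\in\C^{d_1\times d_2}$ be independent, with $\E X_i=0$ and
$\|X_i\|\le U$ almost surely. Suppose that $V_1=\sum_i\E X_iX_i^*$ and
$V_2=\sum_i\E X_i^*X_i$ are nonzero and have norm at most $\sigma^2$.
Put $r_0=\min(r(V_1),r(V_2))$ and $L=\log(4r_0)$. Then
\[
\PP(\|S_n\|>t)\le4r_0\,e^{-\beta(t)}\quad(t>0),
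\qquad
\E\|S_n\|\le\frac{UL}{3}+\sqrt{\frac{U^2L^2}{9}+2\sigma^2L}.
\]
In particular, $\E\|S_n\|\le\frac54\max(2\sigma\sqrt L,\,UL)$.
\end{corollary}

\begin{proof}
The Hermitian dilation
$X\mapsto\left(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right)$
is real-linear and preserves the norm. The dilated sequence has variance
$\operatorname{diag}(V_1,V_2)$, and $\tr V_1=\tr V_2\le r_0\sigma^2$.
So Theorem \ref{th:main} applies with $\rho=2r_0$ and gives the tail bound.

Next take $t=\E\|S_n\|>0$ in \eqref{eq:param}. Jensen's inequality,
\eqref{eq:mgf} and \eqref{eq:exponent} yield $\beta(t)\le L$. Solving this
quadratic inequality for $t$ gives the bound on the expectation. The last claim
holds because $\frac13+(\frac19+\frac12)^{1/2}<\frac54$.
\end{proof}

\subsection{Sums of martingale differences}

Lemma \ref{lem:step} also gives the Freedman-type inequality
\cite[Theorem 3.2]{Min}, here with $24$ in place of $50$. The test function $g$
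in the proof is Minsker's.

\begin{theorem}\label{th:mart}
Let $X_1,\dots,X_n\in\C^{d\times d}$ be self-adjoint random matrices with
$\E_{i-1}X_i=0$ and $\|X_i\|\le U$ almost surely, and put
$W_k=\sum_{i\le k}\E_{i-1}X_i^2$. If $t>0$ and $t^2\ge\sigma^2+Ut/3$, which is
the range in \eqref{eq:minsker}, then
\[
\PP\left(\|S_n\|>t,\ \|W_n\|\le\sigma^2\right)\le24\,D\,e^{-\beta(t)},
\qquad
D=\sum_j\min\left(1,\frac{t\,\lambda_j(\E W_n)}{U\sigma^2}\right).
\]
\end{theorem}

\begin{proof}
Take $\theta,s$ from \eqref{eq:param} and let
$M_k=sS_k-\frac{\theta^2}{2}W_k$. Apply Lemma \ref{lem:step} to $X_k$,
conditionally on the past, with $H=M_{k-1}-\frac{\theta^2}{2}\E_{k-1}X_k^2$.
This gives $\E_{k-1}\tr e^{M_k}\le\tr e^{M_{k-1}}$, and hence
$\E\tr e^{M_n}\le d$.

Let $p(x)=\min(-x,1)$ and $g(x)=e^x-1+p(x)=e^x-\max(1+x,0)$. The function $g$
is nonnegative, and it increases on $[0,\infty)$. From $p(x)\le1$,
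$p(x)\le-x$ and $\E S_n=0$ we get
\[
\E\,p(M_n)\preceq I,\qquad
\E\,p(M_n)\preceq\frac{\theta^2}{2}\E W_n\preceq\frac{t}{U\sigma^2}\E W_n,
\]
where the last step uses $(\sigma^2+Ut/3)^2\ge4\sigma^2Ut/3$. Computing the
trace of $\E\,p(M_n)$ in an eigenbasis of $\E W_n$, we conclude that
\[
\E\tr g(M_n)\le\tr\E\,p(M_n)\le D.
\]

Suppose that $\lambda_1(S_n)>t$ and $\|W_n\|\le\sigma^2$. Then
$\lambda_1(M_n)\ge\beta:=\beta(t)\ge\frac12$ by \eqref{eq:exponent}, so
\[
\tr g(M_n)\ge g(\beta)=e^\beta\left(1-(1+\beta)e^{-\beta}\right)
\ge e^\beta\left(1-\tfrac32e^{-1/2}\right)\ge\frac{e^\beta}{12}.
\]
By Markov's inequality this event has probability at most $12De^{-\beta}$.
The same bound holds for the matrices $-X_i$, and we add the two bounds.
\end{proof}

\subsection{Extension to self-adjoint operators}

Now let the $X_i$ be self-adjoint Hilbert--Schmidt operators on a separable
Hilbert space, with expectations taken in the weak sense. Assume the hypotheses
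of Theorem \ref{th:main}. Let $P_m$ be the orthogonal projection onto the span
of the first $m$ vectors of an orthonormal basis. Since
\[
(P_mX_iP_m)^2\preceq P_mX_i^2P_m,
\]
the $m\times m$ matrices $P_mX_iP_m$ satisfy these hypotheses with the same
$U$, $\sigma$ and $\rho$. The norms $\|P_mS_nP_m\|$ increase to $\|S_n\|$, so
\[
\PP(\|S_n\|>t)=\lim_{m\to\infty}\PP(\|P_mS_nP_m\|>t)\le2\rho\,e^{-\beta(t)}.
\]
Theorem \ref{th:mart} extends in the same way when $\tr\E W_n<\infty$. Its
proof works for any filtration, so we may keep the original one. The compressed
sequence then has predictable variation $W_n^{(m)}\preceq P_mW_nP_m$. Thus
$\|W_n^{(m)}\|\le\|W_n\|$, and
$\lambda_j(\E W_n^{(m)})\le\lambda_j(\E W_n)$ by the min--max principle.

\section{Example: sums of random vectors}\label{sec:example}

For matrices with one column the effective rank disappears from the bound.

\begin{corollary}
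Let $Z_1,\dots,Z_n\in\C^d$ be independent and centered, with Euclidean norms
$\|Z_i\|_2\le U$ almost surely and $\sum_i\E\|Z_i\|_2^2\le\sigma^2$. Then
$\PP\left(\|\sum_iZ_i\|_2>t\right)\le4e^{-\beta(t)}$ for every $t>0$.
\end{corollary}

\begin{remark}
The constant in \cite[Corollary 4.1]{Min} is $28$. A method designed for
vectors, due to Pinelis \cite{Pin}, gives $2$.
\end{remark}

\begin{proof}
Apply Corollary \ref{cor:rect} with $d_2=1$; we may assume that the $Z_i$ do
not all vanish. Here $V_2=\sum_i\E\|Z_i\|_2^2$ is a scalar, so $r_0=1$, and
$\|V_1\|\le\tr V_1=V_2\le\sigma^2$.
\end{proof}

\end{document}
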